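# The Order of Non-Attainment of Pessimistic Bilinear Bilevel Infima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimum of a pessimistic bilevel problem with bilinear objectives and linear constraints may be unattained, but it can be approached along a line segment. We ask whether a segment is the best way to approach it if the follower may err by $\varepsilon$. For a polytopal leader domain, nonempty follower solution sets, and a finite infimum, the answer depends on a single integer. If the infimum is attained, the leader's least loss is $O(\varepsilon)$. Otherwise, it is asymptotic to a positive multiple of $\varepsilon^{k/(k+1)}$ for an integer $k\ge1$, which we call the order of non-attainment. Let $n$ be the smaller of the two players' numbers of variables. The possible orders are exactly $1,\dots,n$ for leader-independent follower constraints and $1,\dots,2n$ in general. In the former case, $k$ is also the least degree of a polynomial curve of leader decisions that achieves the optimal exponent. For rational data, the order is computable in polynomial time with an NP oracle, and deciding attainment is $\Delta_2^p$-complete.

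2020 *Mathematics Subject Classification.* 90C31, 90C60, 91A65.

*Key words and phrases.* Pessimistic bilevel optimization, Attainability, Near-optimal responses, Parametric optimization, Computational complexity.

## 1. Introduction

A pessimistic leader prepares for the worst of the follower's optimal responses. It often pays to move as close as possible to a tie of the follower without reaching it, in which case no best decision exists. We study this situation for the problem

$$V:=\inf_{x\in X}P(x),\qquad P(x):=\sup_{y\in S(x)}F(x,y), \tag{1}$$

where $X\subseteq\mathbb R^{n_x}$, $F(x,y):=x^\top Ay+a^\top x+b^\top y$, and

$$S(x):=\operatorname*{arg\,min}_{y\in Y(x)}\ \{x^\top By+c^\top y\},\qquad Y(x):=\{y\in\mathbb R^{n_y}:Dy\ge d-Cx\}.$$

The following assumption is in force throughout.

**Assumption 1.1.** The leader domain $X$ is a nonempty polytope, the follower has an optimal response to every $x\in X$, and $V$ is finite.

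Under this assumption, Bucarey et al. (2026) show that $V$ is the optimal value of a mixed-integer linear program (MILP) and that deciding $V\le\theta$ is NP-complete. An optimal MILP solution contains a main point $x$ and a strict witness $\hat x$, and $P((1-\tau)x+\tau\hat x)\to V$ as $\tau\searrow0$.

If $V$ is not attained, these decisions steer the follower by incentives that vanish with $\tau$, so they become more fragile as they improve. This raises the question of this note: *is a straight line the best way to approach the infimum, and if not, how many witnesses does it take?*

To compare different approaches, we let the follower err. Let $P_\varepsilon(x)$ be the supremum of $F(x,y)$ over all $y\in Y(x)$ whose follower objective is within $\varepsilon$ of the optimum, and set

$$V_\varepsilon:=\inf_{x\in X}P_\varepsilon(x). \tag{2}$$

The *loss* of a curve $x:[0,1]\to X$ is $\inf_\tau P_\varepsilon(x(\tau))-V$. It is at least $V_\varepsilon-V$. Our results are the following.

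1. If $V$ is attained, then $V_\varepsilon-V=O(\varepsilon)$. Otherwise, $V_\varepsilon-V$ is asymptotic to a positive multiple of $\varepsilon^{k/(k+1)}$ for an integer $k\ge1$, the *order of non-attainment* (Theorem 2.4).
2. With $n=\min\{n_x,n_y\}$, the orders of unattained infima are exactly $1,\dots,n$ for $C=0$ and exactly $1,\dots,2n$ for general $C$ (Theorems 3.1 and 3.2).
3. For $C=0$ and finite order $k$, the best loss of a polynomial curve of degree at most $p$, where $1\le p\le k$, is $\Theta(\varepsilon^{p/(p+1)})$. It is achieved by interpolating between a main point and $p$ further points of $X$. Thus, a segment has the optimal exponent if and only if $k=1$. For general $C$, the degree needed for the optimal exponent lies between $k/2$ and $k$ (Theorem 4.1).
4. For rational data, the order is computable in polynomial time with an NP oracle, and deciding attainment is complete for $\Delta_2^p=\mathrm P^{\mathrm{NP}}$. For rational $\varepsilon>0$, the value $V_\varepsilon$ can be irrational, but deciding $V_\varepsilon\le\theta$ remains NP-complete (Theorems 5.1 and 5.2).

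**1.1. Related Work.** Problem (2) is a classic regularization of the pessimistic problem. For existence and convergence results, see Wiesemann et al. (2013), Lampariello et al. (2019), and Parra and Salas (2026). Besançon et al. (2021) study the complexity of multilevel problems with near-optimal responses. Penalizing the follower's suboptimality, as we do in Section 2, goes back to Molodtsov; see Loridan and Morgan (1996). The penalty parameter also appears as a variable in the reformulation of Stein and Zemkoho (2026).

The closest quantitative results are square-root bounds. Lin and Chen (2024) bound the loss caused by randomized $\varepsilon$-best responses by $O(\sqrt\varepsilon)$ under an inducibility assumption. For pure approximate responses, which give a different model, see Gan et al. (2023) and the square-root bound for contracts of Bacchiocchi et al. (2025). Since $V_\varepsilon$ is semialgebraic in $\varepsilon$, it has a Puiseux expansion. To the best of our knowledge, it was not known which leading exponents occur or how they relate to the recovery of decisions.

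Our use of rational functions of a large parameter follows asymptotic linear programming (Jeroslow 1973; Avrachenkov et al. 2016). We combine it with the minimal-face argument for quadratic programs of Vavasis (1990). For multilevel problems with linear objectives, Sugishita and Carvalho (2026) show that the existence of an optimal solution is DP-complete for two levels and $\Delta_\ell^p$-complete for $\ell\ge3$ levels. In their bilevel setting, feasibility and boundedness already imply attainment.

**1.2. Additional Notation.** As in Bucarey et al. (2026), we write

$$h(x):=d-Cx,\quad q(x):=B^\top x+c,\quad u(x):=A^\top x+b,\quad g(x,w):=a^\top x+h(x)^\top w.$$

The follower's optimal value is $\varphi(x)$, and $\Delta(x,y):=q(x)^\top y-\varphi(x)$ is the suboptimality of $y$. We set $\nu:=1$ if $C=0$ and $\nu:=2$ otherwise, and $(t)_+:=\max\{t,0\}$. Asymptotic notation refers to a fixed instance. In complexity statements, all data and the inequality description of $X$ are rational, and Assumption 1.1 is a promise.

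## 2. A Witness-Free Formulation and the Order of Non-Attainment

The formulations of Bucarey et al. (2026) contain a dual solution $\lambda$ of the follower's problem and a dual solution $w$ of the worst-response problem. The witness serves to make $\lambda_i$ positive wherever $w_i$ may be positive. We replace it by a quantitative condition. For $\gamma\ge0$, let

$$\begin{aligned}W(\gamma):=\inf\quad&g(x,w)\\ \text{s.t.}\quad&x\in X,\quad Dy\ge h(x),\quad D^\top\lambda=q(x),\quad\lambda\ge0,\\ &\lambda_i=0\ \text{ or }\ D_iy=h_i(x)\quad\text{for all }i,\\ &D^\top w=u(x),\quad w\le\gamma\lambda.\end{aligned} \tag{3}$$

With indicator constraints, this is an MILP for $C=0$ and a mixed-integer quadratic problem otherwise. It is linked to (2) through the function

$$Q_\gamma(x):=\sup_{y\in Y(x)}\{F(x,y)-\gamma\Delta(x,y)\}.$$

**Lemma 2.1.** *Let $x\in X$, let $\lambda$ be any optimal dual solution of the follower's problem at $x$, and let $\varepsilon\ge0$. Then*

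$$P_\varepsilon(x)=\min_{\gamma\ge0}\{\gamma\varepsilon+Q_\gamma(x)\}, \tag{4}$$

$$Q_\gamma(x)=\min\{g(x,w):D^\top w=u(x),\ w\le\gamma\lambda\}\quad\text{for }\gamma\ge0, \tag{5}$$

*where the value $+\infty$ is allowed.*

*Proof.* The value $P_\varepsilon(x)$ is that of a feasible LP, and (4) follows by dualizing its constraint $\Delta(x,y)\le\varepsilon$. Since $\varphi(x)=h(x)^\top\lambda$, LP duality also gives

$$Q_\gamma(x)=a^\top x+\gamma h(x)^\top\lambda-\max\{h(x)^\top\mu:D^\top\mu=\gamma q(x)-u(x),\ \mu\ge0\}.$$

Substituting $w=\gamma\lambda-\mu$ yields (5). □

The function $Q_\gamma(x)$ is nonincreasing in $\gamma$. By (4) with $\varepsilon=0$, it equals $P(x)$ for all large $\gamma$, where the threshold depends on $x$. Hence,

$$W(\gamma)=\inf_{x\in X}Q_\gamma(x),\qquad W(\gamma)\searrow V\ \text{ as }\gamma\to\infty,\qquad V_\varepsilon=\inf_{\gamma\ge0}\{\gamma\varepsilon+W(\gamma)\}. \tag{6}$$

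**2.1. Dependence on the Parameter.** In the proofs, we may assume that $D$ has full column rank. Otherwise, we write $y=y^+-y^-$ with $y^\pm\ge0$, which changes none of $P$, $P_\varepsilon$, $Q_\gamma$, and $\nu$.

A *basis* is a set $I$ of rows for which $D_I$ is invertible, and we set $y_I(x):=D_I^{-1}h_I(x)$. For bases $I$ and $J$, consider the polytopes

$$\begin{aligned}X_I&:=\{x\in X:Dy_I(x)\ge h(x),\ D_I^{-\top}q(x)\ge0\},\\ X_{IJ}(\gamma)&:=\{x\in X_I:Dy_J(x)\ge h(x),\ D_J^{-\top}(\gamma q(x)-u(x))\ge0\}.\end{aligned}$$

Every LP over $Y(x)$ with finite value has an optimal basis. Therefore, the sets $X_I$ cover $X$, and the sets $X_{IJ}(\gamma)$ cover $\{x\in X:Q_\gamma(x)<\infty\}$. On $X_{IJ}(\gamma)$, the function $Q_\gamma$ coincides with

$$f_{IJ}(x,\gamma):=a^\top x+\gamma q(x)^\top y_I(x)-(\gamma q(x)-u(x))^\top y_J(x).$$

This is a polynomial of degree at most $\nu$ in $x$ whose coefficients are affine in $\gamma$.

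A *candidate* is a triple $\pi=(I,J,E)$, where $E$ consists of at most $n_x$ of the inequalities describing $X_{IJ}(\gamma)$. Let $L_\pi(\gamma)$ be the affine set on which these hold with equality. The Lagrange conditions for minimizing $f_{IJ}(\cdot,\gamma)$ on $L_\pi(\gamma)$ form a square linear system whose entries are affine in $\gamma$. We discard candidates for which its determinant vanishes identically.

For the remaining candidates, the primal solution $x_\pi(\gamma)$ and the value $f_\pi(\gamma):=f_{IJ}(x_\pi(\gamma),\gamma)$ are rational functions of $\gamma$. We call $\pi$ *feasible at* $\gamma$ if the determinant is nonzero at $\gamma$ and $x_\pi(\gamma)\in X_{IJ}(\gamma)$.

**Lemma 2.2.** *If $W(\gamma)<\infty$, then $W(\gamma)$ is the minimum of $f_\pi(\gamma)$ over the candidates feasible at $\gamma$. Some minimizing candidate has the following property:*

$$x_\pi(\gamma)\text{ is the unique minimizer of }f_{IJ}(\cdot,\gamma)\text{ on }L_\pi(\gamma). \tag{7}$$

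*Proof.* Every feasible candidate satisfies $f_\pi(\gamma)=Q_\gamma(x_\pi(\gamma))\ge W(\gamma)$.

Conversely, $W(\gamma)$ is the minimum of $f_{IJ}(\cdot,\gamma)$ over $X_{IJ}(\gamma)$ for some $I,J$. Choose a face of least dimension that contains a minimizer $x$. Then $x$ lies in its relative interior. On the direction space of this face, the gradient at $x$ vanishes and the Hessian is positive semidefinite. If the Hessian were singular there, the objective would be constant on a line through $x$, and this line would meet a smaller face. Hence, it is positive definite there.

Let $E$ be a maximal set of inequalities active at $x$ with linearly independent gradients. Then $L_\pi(\gamma)$ is the affine hull of the face, the Lagrange system is nonsingular, $x=x_\pi(\gamma)$, and (7) holds. □

**Proposition 2.3.** *There are a candidate $\pi$ and a number $\gamma_0$ such that $\pi$ is feasible and $W(\gamma)=f_\pi(\gamma)$ for all $\gamma\ge\gamma_0$, and such that (7) holds for an unbounded set of values of $\gamma$.*

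*Proof.* Consider the determinants of all candidates, the slacks of the points $x_\pi(\gamma)$ in the inequalities of $X_{IJ}(\gamma)$, and the differences $f_\pi-f_{\pi'}$. These are finitely many rational functions. Choose $\gamma_0>0$ larger than all real zeros and poles of those that do not vanish identically.

The set of feasible candidates and the ranking of their values are then the same for all $\gamma\ge\gamma_0$. By (6), $W(\gamma)$ is finite for large $\gamma$. It suffices to take a candidate that Lemma 2.2 provides for an unbounded set of values of $\gamma$. □

**2.2. The Order.** We can now determine the cost of a small follower error.

**Theorem 2.4.** *If $V$ is attained, then $W(\gamma)=V$ for all large $\gamma$ and $V_\varepsilon-V=O(\varepsilon)$. Otherwise, there are an integer $k\ge1$ and a number $\kappa>0$ such that*

$$W(\gamma)-V\sim\kappa\gamma^{-k}\quad(\gamma\to\infty),\qquad V_\varepsilon-V\sim(k+1)\,\kappa^{\frac1{k+1}}\Big(\frac\varepsilon k\Big)^{\frac k{k+1}}\quad(\varepsilon\searrow0). \tag{8}$$

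We call $k$ the *order of non-attainment*, and we set $k:=\infty$ if $V$ is attained.

*Proof.* If $P(x)=V$, then $Q_\gamma(x)=V$ for all large $\gamma$, and the first claim follows from (6).

Suppose that $V$ is not attained. By Lemma 2.2, every finite value $W(\gamma)$ equals $Q_\gamma(x)\ge P(x)>V$ for some $x\in X$. By Proposition 2.3 and (6), $W(\gamma)-V$ is eventually a positive rational function that tends to zero. This gives the first relation in (8).

The function $\gamma\varepsilon+\kappa\gamma^{-k}$ is minimized at $\gamma_\varepsilon=(k\kappa/\varepsilon)^{1/(k+1)}$, and its minimum is the last expression in (8). Given $0<\eta<1$, choose $\Gamma$ such that

$$(1-\eta)\kappa\gamma^{-k}\le W(\gamma)-V\le(1+\eta)\kappa\gamma^{-k}\quad\text{for }\gamma\ge\Gamma.$$

For $\gamma\le\Gamma$, we have $W(\gamma)-V\ge W(\Gamma)-V>0$, so these values are irrelevant in (6) for small $\varepsilon$. Hence, for small $\varepsilon$, the difference $V_\varepsilon-V$ lies between the minima obtained with $(1-\eta)\kappa$ and $(1+\eta)\kappa$ in place of $\kappa$. Letting $\eta\searrow0$ completes the proof. □

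**Remark 2.5.** By (4), an optimal leader decision of (3) with $\gamma=\gamma_\varepsilon$ achieves the asymptotic loss in (8), including its constant.

**2.3. Example: Two Instances with One Leader Variable.** The security game of Bucarey et al. (2026, Section 2.3) has $X=Y(x)=[0,1]$, $q(x)=24x-8$, and $F(x,y)=11x+(14-29x)y$. Here, $Q_\gamma(x)\ge8$ for $x<1/3$, and $Q_\gamma(x)=11x+(14-29x-\gamma(24x-8))_+$ otherwise. Minimizing gives

$$W(\gamma)=\frac{11}3+\frac{143}{3(29+24\gamma)},\qquad k=1,\qquad V_\varepsilon-V\sim\sqrt{143\,\varepsilon/18}.$$

Their modified Dempe example (Section 3.4) has $X=[-1,1]$, $Y(x)=[x,x+1]$, $q(x)=-x$, and $F(x,y)=2xy-x+y$. Now $Q_\gamma(x)\ge1$ for $x>0$, and $Q_\gamma(x)=2x^2+(1+(\gamma+2)x)_+$ otherwise. Thus,

$$W(\gamma)=\frac2{(\gamma+2)^2},\qquad k=2,\qquad V_\varepsilon-V\sim3\cdot2^{-1/3}\varepsilon^{2/3}.$$

## 3. The Possible Orders

The order is limited by how far the leader's cost vector $u(x)$ is from a multiple of the follower's cost vector $q(x)$. We measure this by

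$$r:=\min_{\rho\in\mathbb R}\ \operatorname{rank}\begin{bmatrix}A-\rho B\\ (b-\rho c)^\top\end{bmatrix}\le n_y.$$

Splitting $y$ as in Section 2.1 does not change $r$.

**Theorem 3.1.** *If $V$ is not attained, then $k\le\min\{n_x,r\}$ for $C=0$ and $k\le2\min\{n_x,r\}$ for general $C$.*

*Proof.* We approximate the optimal curve by a rational curve of low degree that satisfies the same active constraints exactly.

Take $\pi=(I,J,E)$ from Proposition 2.3 and a minimizer $\rho$ in the definition of $r$. We use the parameter $\delta:=1/(\gamma-\rho)$, so that $W-V\sim\kappa\delta^k$ as $\delta\searrow0$ and

$$\delta(\gamma q-u)=q-\delta(u-\rho q).$$

We multiply the $\gamma$-dependent rows in $E$ by $\delta$. In homogeneous coordinates $\xi=(x,1)$, the equations of $L_\pi$ then read

$$(G_0-\delta G_1)\xi=0$$

with constant matrices $G_0,G_1$. The matrix $G_1$ has at most $n_x$ rows, and each row represents a linear combination of the components of $u-\rho q$. Hence, $\operatorname{rank}G_1\le\min\{n_x,r\}$. Since $\delta\gamma=1+\rho\delta$, we can also write

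$$\delta\,(f_{IJ}(x,\gamma)-V)=\Phi_\delta(x,1),$$

where $\Phi_\delta$ is a homogeneous form of degree $\nu$ with coefficients affine in $\delta$.

The curve $\xi(\delta):=(x_\pi,1)$ is rational and bounded for small $\delta>0$. It therefore has a convergent expansion $\sum_{i\ge0}\xi_i\delta^i$. Let $p$ be the least index such that $G_1\xi_p$ lies in the span of $G_1\xi_0,\dots,G_1\xi_{p-1}$. Then $p\le\operatorname{rank}G_1$, and there are numbers $\sigma_0=1,\sigma_1,\dots,\sigma_p$ with

$$\sum_{i=0}^p\sigma_iG_1\xi_{p-i}=0. \tag{9}$$

Set $\sigma(\delta):=\sum_{i=0}^p\sigma_i\delta^i$, and let $\zeta(\delta)$ be the Taylor polynomial of degree $p$ of $\sigma(\delta)\xi(\delta)$.

We claim that $(G_0-\delta G_1)\zeta(\delta)=0$ identically. Its coefficients up to degree $p$ agree with those of $(G_0-\delta G_1)\sigma\xi=0$, and its coefficient of degree $p+1$ vanishes by (9). Moreover, the last coordinate of $\zeta$ is $\sigma$. For small $\delta>0$, we thus have

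$$\zeta=\sigma\cdot(x',1),\qquad x'\in L_\pi,\qquad x'-x_\pi=O(\delta^{p+1}).$$

Now consider the polynomial

$$\psi(\delta):=\Phi_\delta(\zeta(\delta))=\sigma(\delta)^\nu\,\Phi_\delta(x',1),$$

which has degree at most $\nu p+1$. Property (7) holds along a sequence $\delta\searrow0$. Along this sequence,

$$\Phi_\delta(x',1)\ge\Phi_\delta(x_\pi,1)=\delta(W-V)>0.$$

Hence, $\psi$ is not the zero polynomial.

If $C=0$, the objective $f_{IJ}$ is affine in $x$, so (7) forces $L_\pi$ to be a single point. Then $x'=x_\pi$ and $\psi(\delta)\sim\kappa\delta^{k+1}$ along the sequence. Consequently, $k+1\le p+1$.

For $C\neq0$, the point $x_\pi$ is stationary on $L_\pi$, and the coefficients of $\Phi_\delta$ stay bounded. Therefore,

$$\Phi_\delta(x',1)=\delta(W-V)+O(\|x'-x_\pi\|^2)=O(\delta^{k+1})+O(\delta^{2p+2}).$$

If $k\ge2p+1$, then $\psi=O(\delta^{2p+2})$. This is impossible for a nonzero polynomial of degree at most $2p+1$. Hence, $k\le2p$. □

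**3.1. Example: Chains.** For $j\ge1$, the *chain of length $j$* is the instance

$$X=Y(x)=[0,1]^j,\qquad q(x)=x,\qquad F(x,y)=x_j+\sum_{i=1}^jx_{i-1}y_i,$$

where $x_0\in[0,1]$ is a constant, equal to $1$ unless stated otherwise. Here, the incentive $x_i$ deters the response $y_i=1$, but it makes the response $y_{i+1}=1$ harmful. The leader pays only for the last incentive. We have

$$Q_\gamma(x)=x_j+\sum_{i=1}^j(x_{i-1}-\gamma x_i)_+.$$

For $\gamma\ge1$, telescoping gives

$$x_0=\gamma^jx_j+\sum_{i=1}^j\gamma^{i-1}(x_{i-1}-\gamma x_i)\le\gamma^jQ_\gamma(x), \tag{10}$$

with equality for $x_i=x_0\gamma^{-i}$. Thus,

$$W(\gamma)=x_0\gamma^{-j}\quad\text{for }\gamma\ge1. \tag{11}$$

**Theorem 3.2.** *Let $n=\min\{n_x,n_y\}\ge1$. The finite orders that occur in these dimensions are exactly $1,\dots,n$ for $C=0$ and exactly $1,\dots,2n$ for general $C$.*

*Proof.* Theorem 3.1 excludes all other orders. Since we can add variables in $[0,1]$ that appear in neither objective, instances with $j\le n$ variables per player suffice. By (11), the chain of length $j$ has order $j$.

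For general $C$, let $1\le l\le j\le n$. In the chain of length $j$, replace the bounds on $y_1$ by $x_j\le y_1\le x_j+1$ and the leader's objective by

$$F(x,y)=-x_j+(1+x_l)y_1+\sum_{i=2}^jx_{i-1}y_i.$$

Substituting $y_1=x_j+y_1'$ with $y_1'\in[0,1]$ yields

$$Q_\gamma(x)=x_lx_j+(1+x_l-\gamma x_1)_++\sum_{i=2}^j(x_{i-1}-\gamma x_i)_+.$$

Let $\gamma\ge2$. The choice $x_i=2\gamma^{-i}$ shows $W(\gamma)\le4\gamma^{-j-l}$.

Conversely, telescoping up to index $i$ gives $1\le\gamma^ix_i+\gamma^{j-1}Q_\gamma(x)$. Hence, either $Q_\gamma(x)\ge\gamma^{1-j}/2$, or $x_i\ge\gamma^{-i}/2$ for all $i$. In both cases, $Q_\gamma(x)\ge\gamma^{-j-l}/4$. Thus, $V=0$ and $k=j+l$, which covers $2,\dots,2n$. □

**3.2. Example: Stackelberg Games and Pricing.** The bounds take a simple form in two standard applications.

**Corollary 3.3.**

*(a) In $m\times n$ bimatrix Stackelberg games with $m,n\ge2$ and mixed strategies for both players, the finite orders that occur are exactly $1,\dots,\min\{m,n\}-1$.*

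*(b) If $C=0$ and $A$ is a scalar multiple of $B$, then $k\in\{1,\infty\}$.*

*Proof.* For (a), eliminating one probability per player gives $C=0$, $n_x=m-1$, and $n_y=n-1$, so Theorem 3.1 yields the upper bound.

Conversely, replace both cubes in the chain of length $j$ by the simplex $\{z\ge0:\sum_iz_i\le1\}$. This is a $(j+1)\times(j+1)$ game with

$$Q_\gamma(x)=x_j+\max_i\,(x_{i-1}-\gamma x_i)_+.$$

For $\gamma\ge2$, we have $\sum_{i=1}^j\gamma^{i-1}\le\gamma^j$, and the point $x_i=\gamma^{-i}$ is feasible. Hence, (10) and (11) remain valid for these $\gamma$. Duplicating pure strategies gives any larger format.

In (b), we have $r\le1$, and Theorem 3.1 applies. □

Part (b) covers pricing problems with $C=0$ in which the only bilinear term is the follower's payment to the leader, since then $A=-B$.

## 4. Recovery of Pessimistic Decisions Along Curves

We first evaluate the segment of Bucarey et al. (2026, Sections 2 and 3.2). From an optimal solution of their formulation, they obtain points $(x_\tau,\lambda_\tau,w_\tau)$, affine in $\tau\in(0,1]$, and constants $t\ge1$ and $K\ge0$. Here, $\lambda_\tau$ is dual optimal at $x_\tau$, $D^\top w_\tau=u(x_\tau)$, and $g(x_\tau,w_\tau)\le V+K\tau$. In addition, each index satisfies $(\lambda_\tau)_i\ge\tau/t$ or $(w_\tau)_i\le0$.

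Thus, $w_\tau\le\gamma\lambda_\tau$ for some $\gamma=O(1/\tau)$, and Lemma 2.1 gives

$$P_\varepsilon(x_\tau)\le V+O(\tau+\varepsilon/\tau).$$

The segment therefore has loss $O(\sqrt\varepsilon)$. Its natural extension to a main point $x^{(0)}$ and $p$ further points $x^{(1)},\dots,x^{(p)}$ is the Bézier curve

$$x(\tau)=\sum_{i=0}^p\binom pi\tau^i(1-\tau)^{p-i}x^{(i)},\qquad0\le\tau\le1. \tag{12}$$

**Theorem 4.1.** *Suppose that $V$ is not attained, and let $p\ge1$ be an integer.*

*(a) Every polynomial curve $x:[0,1]\to X$ of degree at most $p$ has loss $\Omega(\varepsilon^{\nu p/(\nu p+1)})$.*

*(b) If $p\le k$, there are $x^{(0)},\dots,x^{(p)}\in X$ such that the curve (12) has loss $O(\varepsilon^{p/(p+1)})$.*

*In particular, the least degree of a polynomial curve with loss $O(V_\varepsilon-V)$ equals $k$ for $C=0$ and lies between $k/2$ and $k$ for general $C$.*

The last statement follows from (a), (b), and (8). We prove the two parts in turn.

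**4.1. The Lower Bound.** We use the error bound of Hoffman (1952): there is a constant $H_D$ such that the distance of any point $y$ from a nonempty set $\{y':Dy'\ge h\}$ is at most $H_D\|(h-Dy)_+\|$.

*Proof of Theorem 4.1(a).* Set $e:=\nu p$. If the claim fails, there are $\varepsilon_j\searrow0$ and points $x^j=x(\tau_j)$ with

$$\eta_j:=P_{\varepsilon_j}(x^j)-V=o\big(\varepsilon_j^{e/(e+1)}\big).$$

In particular, $P(x^j)$ is finite, and the supremum defining it is attained at a vertex of $Y(x^j)$. Passing to a subsequence, we may assume that $\tau_j\to\bar\tau$ and that, for fixed bases $I$ and $J$,

$$x^j\in X_I,\qquad y_J(x^j)\in S(x^j),\qquad P(x^j)=F(x^j,y_J(x^j)).$$

Let $\bar x:=x(\bar\tau)\in X_I$ and $t_j:=|\tau_j-\bar\tau|$. Since $P(x^j)\to V<P(\bar x)$, we have $t_j>0$ for large $j$. Below, $j$ is large and $c_1,c_2,c_3$ are positive constants.

The function $\tau\mapsto F(x(\tau),y_J(x(\tau)))-V$ is a polynomial of degree at most $e$ that is positive at every $\tau_j$. Hence,

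$$\eta_j\ge P(x^j)-V\ge c_1t_j^e. \tag{13}$$

Next, choose $\bar y\in S(\bar x)$ with $F(\bar x,\bar y)>V$. By Hoffman's bound, there are $y^j\in Y(x^j)$ with $\|y^j-\bar y\|=O(t_j)$. On $X_I$, the function $\varphi(x)=q(x)^\top y_I(x)$ is a polynomial. It follows that

$$\Delta(x^j,y^j)\le c_2t_j,\qquad F(x^j,y^j)\ge V+c_3.$$

Because $\eta_j\to0$, the response $y^j$ is not $\varepsilon_j$-optimal, so $\alpha_j:=\varepsilon_j/(c_2t_j)<1$. The response $\alpha_jy^j+(1-\alpha_j)y_J(x^j)$ is $\varepsilon_j$-optimal, which gives

$$\eta_j\ge\frac{c_3\varepsilon_j}{c_2t_j}. \tag{14}$$

Multiplying (13) by the $e$th power of (14) yields $\eta_j^{e+1}\ge c_1(c_3/c_2)^e\varepsilon_j^e$, a contradiction. □

**4.2. Construction of the Curve.** We truncate the optimal curve of (3) and restore feasibility with a relative interior point. This requires the variables $w$ to stay bounded as $\gamma\to\infty$.

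**Lemma 4.2.** *There is a number $R$, independent of $x$, $\lambda$, and $\gamma$, such that the LP in (5) has an optimal solution with $\|w\|_\infty\le R$ whenever it is feasible.*

*Proof.* Take an optimal $w$ of least $\ell_1$-norm. Let $O$ be the cone of all vectors $v$ such that each $v_i$ is zero or has the same sign as $w_i$.

Suppose that $0\ne v\in O$ and $D^\top v=0$, and let $y\in S(x)$. If $v_i>0$, then $0<w_i\le\gamma\lambda_i$, so $D_iy=h_i(x)$. Therefore,

$$h(x)^\top v=-(Dy-h(x))^\top v\ge0.$$

For small $t>0$, passing to $w-tv$ moves every coordinate toward zero or leaves it unchanged. This point is feasible because $\gamma\lambda\ge0$. It is also optimal and has smaller norm, a contradiction.

Hence, $\{v\in O:D^\top v=u(x)\}$ is a polytope containing $w$. Its vertices are solutions of $D^\top v=u(x)$ supported on linearly independent rows of $D$. Such solutions are bounded uniformly in $x\in X$. □

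*Proof of Theorem 4.1(b).* Take $\pi=(I,J,E)$ from Proposition 2.3 and set $x^*(\delta):=x_\pi(1/\delta)$. Let $\lambda(x)$ be $D_I^{-\top}q(x)$, extended by zeros. This affine function is dual optimal on $X_I$.

By Lemma 4.2, for small $\delta>0$, the minimum of $g(x^*(\delta),\cdot)$ over the polytope

$$\{w:D^\top w=u(x^*(\delta)),\ w\le\lambda(x^*(\delta))/\delta,\ \|w\|_\infty\le R\}$$

is $W(1/\delta)$. Along some sequence $\delta\searrow0$, the same nonsingular subsystem defines an optimal vertex. Its solution $w^*(\delta)$ is a rational function. Rational functions have constant sign for small $\delta>0$, so $w^*(\delta)$ is feasible and has value $W(1/\delta)$ for all such $\delta$. The curve $z(\delta):=(x^*(\delta),w^*(\delta))$ is rational and bounded, and hence analytic at $0$.

Let $N$ be the set of indices $i$ for which $\lambda_i(x^*(\delta))$ vanishes identically. For small $\delta\ge0$, the point $z(\delta)$ lies in the polyhedron

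$$Z:=\{(x,w):x\in X_I,\ D^\top w=u(x),\ \lambda_i(x)=0\text{ and }w_i\le0\text{ for }i\in N\}.$$

Choose $z^\circ$ in the relative interior of $Z$. With $T_pz$ denoting the Taylor polynomial of degree $p$, define

$$\tilde z(\delta)=(\tilde x(\delta),\tilde w(\delta)):=T_pz(\delta)+\delta^p(z^\circ-z(0)).$$

Then $\tilde z-z=O(\delta^p)$. For an affine function $\beta$ that is nonnegative on $Z$, one of three cases holds.

1. The function $\beta$ vanishes on $Z$. Then $\beta(\tilde z(\delta))=0$.
2. We have $\beta(z(0))>0$. Then $\beta(\tilde z(\delta))$ has a positive limit.
3. We have $\beta(z(0))=0<\beta(z^\circ)$. Then, for small $\delta$,
$$\beta(\tilde z(\delta))=\beta(z(\delta))+\beta(z^\circ)\delta^p+O(\delta^{p+1})\ge\beta(z(\delta))+\tfrac12\beta(z^\circ)\delta^p.$$

Applying this to the constraints of $Z$ shows that $\tilde z(\delta)\in Z$ for small $\delta$.

We next check that $\delta\tilde w\le\lambda(\tilde x)$ for small $\delta$. For $i\in N$, this follows from $\tilde z\in Z$. For $i\notin N$, the function $\beta=\lambda_i$ falls under case 2 or 3. In case 2, the inequality holds because $\tilde w$ is bounded. In case 3,

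$$\delta\tilde w_i\le\delta w_i^*+O(\delta^{p+1})\le\lambda_i(x^*)+O(\delta^{p+1})\le\lambda_i(\tilde x).$$

By Lemma 2.1 and $p\le k$, we obtain

$$P_\varepsilon(\tilde x(\delta))\le\frac\varepsilon\delta+g(\tilde z(\delta))=\frac\varepsilon\delta+W(1/\delta)+O(\delta^p)=V+\frac\varepsilon\delta+O(\delta^p).$$

The choice $\delta=\varepsilon^{1/(p+1)}$ gives the claimed loss.

It remains to find control points in $X$. Write $\tilde x(\delta)=\sum_{j=0}^pe_j\delta^j$. For $\delta_0>0$, the curve $\tau\mapsto\tilde x(\delta_0\tau)$ has the form (12) with

$$x^{(i)}=\sum_{j=0}^i\binom ij\binom pj^{-1}\delta_0^j\,e_j.$$

Let $\beta\ge0$ be an inequality of $X$, and write $\beta(\tilde x(\delta))=\sum_j\beta_j\delta^j$. The first nonzero coefficient, if there is one, is positive. Hence, $\beta(x^{(i)})=\sum_{j\le i}\binom ij\binom pj^{-1}\beta_j\delta_0^j\ge0$ for all $i$ once $\delta_0$ is small. □

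## 5. Computational Complexity

Comparing $V$ with a threshold is a problem in NP. Unless NP = coNP, deciding whether $V$ is attained is not.

**Theorem 5.1.** *For rational data, $V$, the order $k$, and, if $k<\infty$, the constant $\kappa$ are computable in polynomial time with an NP oracle. For any fixed $1\le k_1<k_2\le\infty$, it is $\Delta_2^p$-hard to distinguish order $k_1$ from order $k_2$, even if $C=0$ and both feasible sets are unit cubes. In particular, deciding whether $V$ is attained is $\Delta_2^p$-complete.*

*Proof.* By Cramer's rule, the rational functions in the proof of Proposition 2.3 are quotients of integer polynomials of polynomial degree and encoding length. Cauchy's root bound thus gives a valid $\gamma_0$ of polynomial encoding length, computable without enumerating candidates.

For a given candidate, feasibility and value at $\gamma_0$ are computable in polynomial time. Binary search on the value, followed by prefix search, finds an optimal candidate $\pi$ with polynomially many oracle calls. This candidate stays optimal for all $\gamma\ge\gamma_0$. We compute $f_\pi$ and read off $V$, $k$, and $\kappa$ from its expansion at infinity.

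For hardness, we use the following $\Delta_2^p$-complete problem (Krentel 1988). Given a satisfiable CNF formula in variables $z_1,\dots,z_n$ and an index $l$, decide whether $z_l^*=1$ in its lexicographically largest satisfying assignment $z^*$. (Satisfiability can be arranged with an additional leading variable, and CNF with auxiliary trailing variables.)

Let the formula have $m$ clauses, each containing every variable at most once. Let $s_j(z)$ be the sum of the literals $z_i$ or $1-z_i$ in clause $j$. With $K:=2^n(m+1)$, define on $[0,1]^n$

$$f(z):=\sum_{i=1}^n2^{n-i}(1-z_i)+2^n\sum_{j=1}^m(1-s_j(z))_++K\sum_{i=1}^n\min\{z_i,1-z_i\}. \tag{15}$$

Rounding one coordinate to its nearest integer, at distance $t>0$, lowers the last term by $Kt$ and raises the others by less than $Kt$. Thus, all minimizers are binary. The first sum is less than $2^n$, so $z^*$ is the unique minimizer. Since $f$ is continuous and piecewise linear, there is a number $c_0>0$ with

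$$f(z)\ge f(z^*)+c_0\|z-z^*\|_\infty\quad\text{on }[0,1]^n. \tag{16}$$

We can write $f$ as an affine function plus terms $\omega\min\{\ell(z),0\}$, with $\ell$ affine and $\omega\in\{-2^n,K\}$. We let the leader choose $z$ and put the affine part into $F$; its constant term only shifts all values. For every other term, we introduce a follower variable in $[0,1]$ with follower cost $\ell(z)$ and leader cost $\omega\ell(z)$. For $\gamma\ge K$, its contribution to $Q_\gamma$ is

$$\max_{0\le y\le1}\Big\{\omega\min\{\ell,0\}+(\omega-\gamma)\big(\ell y-\min\{\ell,0\}\big)\Big\}=\omega\min\{\ell,0\}. \tag{17}$$

On new variables, we add a chain of length $k_1$ with $x_0:=1-z_l$. If $k_2<\infty$, we also add a chain of length $k_2$ with $x_0:=1$. The objectives remain bilinear, and the follower's problem is separable. With the convention $\gamma^{-\infty}=0$, equations (11), (16), and (17) give, for large $\gamma$,

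$$W(\gamma)=\min_z\{f(z)+(1-z_l)\gamma^{-k_1}\}+\gamma^{-k_2}=f(z^*)+(1-z_l^*)\gamma^{-k_1}+\gamma^{-k_2}.$$

The order is therefore $k_2$ if $z_l^*=1$ and $k_1$ otherwise. □

We close with the case of a prescribed positive tolerance. For the chain of length $1$, we have $W(\gamma)=1/\gamma$ for $\gamma\ge1$ and $W(\gamma)\ge1$ otherwise, so (6) gives $V_{1/8}=1/\sqrt2$. Hence, unlike $V$, the value $V_\varepsilon$ is in general not the optimal value of any MILP with rational coefficients. Short certificates exist nevertheless.

**Theorem 5.2.** *For rational data, a rational tolerance $\varepsilon>0$, and a rational threshold $\theta$, deciding $V_\varepsilon\le\theta$ is NP-complete. Hardness holds for every fixed rational $\varepsilon>0$.*

*Proof.* Since $W\ge V$ and $\varepsilon>0$, the last infimum in (6) can be restricted to a bounded interval $[0,\Gamma]$. It is attained because each function $\gamma\varepsilon+f_{IJ}(x,\gamma)$ is continuous on the compact set $\{(x,\gamma):0\le\gamma\le\Gamma,\ x\in X_{IJ}(\gamma)\}$.

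By Lemma 2.2, $V_\varepsilon\le\theta$ therefore holds if and only if some candidate $\pi$ is feasible at some $\gamma\ge0$ with $\gamma\varepsilon+f_\pi(\gamma)\le\theta$. We use $\pi$ as the certificate. The conditions on $\gamma$ are polynomially many sign conditions on univariate polynomials of polynomial degree and encoding length. Their consistency is decidable in polynomial time by real root isolation (Basu et al. 2006, Chapter 10).

For hardness, build the instance for (15) from an arbitrary CNF formula, without chains. Then $V=\min f$ is at most $2^n-1$ if the formula is satisfiable and at least $2^n$ otherwise. Multiply the follower's objective by $2K\varepsilon$. The computation in (17) now gives $Q_\gamma=f$ for $\gamma=1/(2\varepsilon)$, so $V\le V_\varepsilon\le V+1/2$. Thus, the formula is satisfiable if and only if $V_\varepsilon\le2^n-1/2$. □

## References

Avrachenkov, K., J. A. Filar, V. Gaitsgory, and A. Stillman (2016). *Singularly perturbed linear programs and Markov decision processes*. arXiv:1611.07388.

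Bacchiocchi, F., J. Gan, M. Castiglioni, A. Marchesi, and N. Gatti (2025). *Contract Design Under Approximate Best Responses*. arXiv:2502.15523.

Basu, S., R. Pollack, and M.-F. Roy (2006). *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Besançon, M., M. F. Anjos, and L. Brotcorne (2021). "Complexity of near-optimal robust versions of multilevel optimization problems." In: *Optimization Letters* 15. arXiv:2011.00824.

Bucarey, V., M. Labbé, G. Muñoz, and M. Schmidt (2026). *Mixed-Integer Linear Reformulations of Pessimistic Bilinear Bilevel Infima*. Preprint.

Gan, J., M. Han, J. Wu, and H. Xu (2023). *Robust Stackelberg Equilibria*. arXiv:2304.14990.

Hoffman, A. J. (1952). "On approximate solutions of systems of linear inequalities." In: *Journal of Research of the National Bureau of Standards* 49.4, pp. 263–265.

Jeroslow, R. G. (1973). "Asymptotic linear programming." In: *Operations Research* 21.5, pp. 1128–1141.

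Krentel, M. W. (1988). "The complexity of optimization problems." In: *Journal of Computer and System Sciences* 36.3, pp. 490–509.

Lampariello, L., S. Sagratella, and O. Stein (2019). "The Standard Pessimistic Bilevel Problem." In: *SIAM Journal on Optimization* 29.2, pp. 1634–1656.

Lin, T. and Y. Chen (2024). *Generalized Principal-Agent Problem with a Learning Agent*. arXiv:2402.09721.

Loridan, P. and J. Morgan (1996). "Weak via strong Stackelberg problem: New results." In: *Journal of Global Optimization* 8, pp. 263–287.

Parra, J. and D. Salas (2026). *Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming*. arXiv:2611.27717.

Stein, O. and A. Zemkoho (2026). *A true single-level reformulation for pessimistic bilevel optimization*. arXiv:2609.38014.

Sugishita, N. and M. Carvalho (2026). *Price of Coupling in Multilevel Linear Programming*. arXiv:2605.25100.

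Vavasis, S. A. (1990). "Quadratic programming is in NP." In: *Information Processing Letters* 36.2, pp. 73–77.

Wiesemann, W., A. Tsoukalas, P.-M. Kleniati, and B. Rustem (2013). "Pessimistic Bilevel Optimization." In: *SIAM Journal on Optimization* 23.1, pp. 353–380.
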